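\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\title{A Counting Proof of the Error Bound for\\ Contamination Robust Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Split conformal prediction can miss its nominal coverage when some calibration labels are wrong. Contamination Robust Conformal Prediction, due to Clarkson, Xu, Cucuringu, Swan and Reinert, estimates the discrepancy from the contaminated data, and their main theorem bounds the expected error of this estimate. Their proof combines the Dvoretzky--Kiefer--Wolfowitz inequality, with Massart's sharp constant, and a size bias argument. We give a short, self-contained proof which needs neither, and which uses no tail inequality at all. Its main step is a single reflection of a lattice path. The resulting bound is slightly stronger than the original one: the additive term for empty classes disappears, and $n$ is replaced by $n+1$.
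\end{abstract}

\section{Introduction}

Conformal prediction \cite{vgs} turns a fitted model and a calibration sample into prediction sets with a finite sample coverage guarantee. If the calibration labels are noisy and the test label is clean, then the two are no longer exchangeable and the guarantee is lost. Clarkson, Xu, Cucuringu, Swan and Reinert \cite{clarkson} describe the change in coverage through a function $g$, the difference between the clean and the contaminated distribution functions of the score. Their method, {\it Contamination Robust Conformal Prediction} (CRCP), corrects the nominal level by an estimate $\hat g_n$ of $g$ and by a margin for the estimation error. The margin is supplied by their main result, \cite[Theorem 4.1]{clarkson}.

The difficulty in that theorem is to control an empirical distribution function uniformly, with a good explicit constant, when the sample size is random and may be zero. In \cite{clarkson} the uniform control is imported from the Dvoretzky--Kiefer--Wolfowitz--Massart (DKWM) inequality \cite{dkw,massart}, and the random sample size is handled by a separate lemma on negative binomial moments. This note contributes the following.
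\begin{itemize}
\item We prove the theorem without the DKWM inequality or any substitute for it. The expected error is at most a multiple of the mean number of sites visited by a random walk bridge, and one bijection gives this mean exactly. The only facts we quote are Jensen's inequality and Wallis' product.
\item For a sample of size $m$ the count gives a bound in terms of $m+1$. Averaging over a binomial sample size then takes one line and includes the empty sample.
\item The assumptions are those of \cite{clarkson}, ties among the scores are allowed, and the bound is smaller than the original whenever the latter is not zero.
\end{itemize}

Section \ref{sec:setting} sets up the model and the estimator. Section \ref{sec:main} contains the theorem and its complete proof. Earlier work, including the classical sources of the ingredients, is discussed in Section \ref{sec:discussion}. The Appendix proves a one-sided variant, on which the theorem does not depend.

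\section{Split Conformal Prediction under Label Noise}\label{sec:setting}

We work in the classification model of \cite{clarkson}. A feature $X\in\mathcal X$ has a true label $Y\in[K]=\{1,\dots,K\}$. The observed label $\tilde Y$ arises by corrupting $Y$ with probability $\varepsilon$, in such a way that $\tilde Y$ and $X$ are conditionally independent given $Y$. Put
\[
P_i=\P(Y=i),\qquad \tilde P_i=\P(\tilde Y=i),\qquad P_{ji}=\P(Y=j\mid\tilde Y=i).
\]
All $\tilde P_i$ are assumed positive and the matrix $P=(P_{ji})$ invertible; $P^{-1}_{ji}$ denotes an entry of its inverse. The calibration data $(X_\ell,\tilde Y_\ell)$, $\ell\in[n]$, are i.i.d.\ copies of $(X,\tilde Y)$. The score $S:\mathcal X\times[K]\to\R$ is a fixed measurable function; any auxiliary randomness which it uses is regarded as part of $X$.

Let $S_{(1)}\le\dots\le S_{(n)}$ be the ordered calibration scores $S(X_\ell,\tilde Y_\ell)$. For a rank $r$, the split conformal prediction set at $x$ is $\{y:S(x,y)\le S_{(r)}\}$. Write $F_1$ and $\tilde F$ for the cumulative distribution functions (cdfs) of $S(X,Y)$ and $S(X,\tilde Y)$, and let $g=F_1-\tilde F$. The true label of an independent test point is covered with probability
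\[
\E[F_1(S_{(r)})]=\E[\tilde F(S_{(r)})]+\E[g(S_{(r)})].
\]
The first term on the right is the coverage of the noisy label, so $g$ measures the effect of the contamination.

To estimate $g$, introduce the conditional cdfs
\[
F_1(q;i,j)=\P(S(X,i)\le q\mid Y=j),\qquad \tilde F(q;i,j)=\P(S(X,i)\le q\mid \tilde Y=j).
\]
Conditional independence gives $\tilde F(q;i,j)=\sum_kF_1(q;i,k)P_{kj}$, and hence $F_1(q;i,i)=\sum_j\tilde F(q;i,j)P^{-1}_{ji}$. As $F_1(q)=\sum_iP_iF_1(q;i,i)$ and $\tilde F(q)=\sum_i\tilde P_i\tilde F(q;i,i)$, we obtain
\begin{equation}\label{eq:g}
g(q)=\sum_{i,j=1}^K w_{ij}\,\tilde F(q;i,j),\qquad w_{ij}=P_iP^{-1}_{ji}-\tilde P_i\,\one(i=j).
\end{equation}
With $N_j=\sum_{\ell=1}^n\one(\tilde Y_\ell=j)$, the CRCP estimator is
\begin{equation}\label{eq:ghat}
\hat g_n(q)=\sum_{i,j=1}^K w_{ij}\,\tilde F_n(q;i,j),\qquad
\tilde F_n(q;i,j)=\frac1{N_j}\sum_{\ell:\,\tilde Y_\ell=j}\one\big(S(X_\ell,i)\le q\big),
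\end{equation}
where $\tilde F_n(q;i,j)=0$ if $N_j=0$. We write $\|h\|=\sup_{q\in\R}|h(q)|$. All functions of $q$ below are right-continuous, so their suprema can be taken over the rationals and are measurable.

\section{The Error Bound for Contamination Robust Conformal Prediction}\label{sec:main}

The margin used in \cite{clarkson} is
\[
C(n,\varepsilon)=\sum_{i,j=1}^K|w_{ij}|\,b(n,j),\qquad b(n,j)=(1-\tilde P_j)^n+\sqrt{\frac{\pi}{n\tilde P_j}};
\]
there $w_{ii}$ is called $w_i^{(1)}$, and $w_{ij}$ for $j\ne i$ is called $w^{(2)}_{ij}$.

\begin{theorem}\label{thm:main}
For every $n\ge1$ and every rank $r\in[n]$, which may depend on the data,
\begin{equation}\label{eq:main}
\E\big|\hat g_n(S_{(r)})-g(S_{(r)})\big|\;\le\;\E\|\hat g_n-g\|\;\le\;\sum_{i,j=1}^K|w_{ij}|\sqrt{\frac{\pi}{(n+1)\tilde P_j}}\;\le\;C(n,\varepsilon).
\end{equation}
\end{theorem}

The inequality between the two outer terms is \cite[Theorem 4.1]{clarkson}. Like $C(n,\varepsilon)$, the new bound vanishes at $\varepsilon=0$, where all the weights are zero. We evaluate it in one case before turning to the proof.

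\begin{example}[Uniform Noise]
Let $Y$ be uniform on $[K]$, and with probability $\varepsilon<1$ replace it by an independent uniform label. Then $P_i=\tilde P_i=1/K$ and $P^{-1}_{ji}=(\one(i=j)-\varepsilon/K)/(1-\varepsilon)$, so that $w_{ij}=\frac{\varepsilon}{K(1-\varepsilon)}\big(\one(i=j)-\frac1K\big)$. Theorem \ref{thm:main} gives
\[
\E\|\hat g_n-g\|\le\frac{2(K-1)}{K}\,\frac{\varepsilon}{1-\varepsilon}\sqrt{\frac{\pi K}{n+1}}.
\]
The factor $2(K-1)/K$ comes from summing the $|w_{ij}|$. It is equally present in $C(n,\varepsilon)$, although it is omitted from the closed form in \cite[Example 4.2]{clarkson}.
\end{example}

The proof rests on one lemma about samples of fixed size.

\begin{lemma}\label{lem:count}
For $m\ge0$, let $G_m$ be the empirical cdf of i.i.d.\ real random variables $T_1,\dots,T_m$ with an arbitrary cdf $G$, where $G_0=0$. Then $\E\|G_m-G\|\le\sqrt{\pi/(m+1)}$.
\end{lemma}

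\begin{proof}
We always have $\|G_m-G\|\le1$, which settles $m=0$. Let $m\ge1$. Call a {\it walk} a path of $2m$ steps $\pm1$ starting at $0$, and a {\it bridge} a walk which ends at $0$.

Take a second, independent sample $T_{m+1},\dots,T_{2m}$ from $G$, with empirical cdf $G_m'$. Read the $2m$ values in increasing order, breaking ties uniformly at random, and step up for each value from the first sample and down for each value from the second. By exchangeability this gives a bridge which is uniform among the $\binom{2m}{m}$ bridges. Let $R$ be the number of distinct integers which it visits.

Once the values not exceeding $q$ have been read, the bridge stands at $m(G_m(q)-G'_m(q))$, and it has visited every integer from $0$ to that position. Thus $1+m\|G_m-G_m'\|\le R$. Since $G_m(q)-G(q)=\E[G_m(q)-G_m'(q)\mid T_1,\dots,T_m]$, we also have $\E\|G_m-G\|\le\E\|G_m-G_m'\|$. Together with $\|G_m-G\|\le1$, this gives
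\begin{equation}\label{eq:range}
(m+1)\,\E\|G_m-G\|\le1+m\,\E\|G_m-G_m'\|\le\E R.
\end{equation}

Now $\binom{2m}{m}\E R$ is the number of pairs consisting of a bridge and an integer $k$ which it visits. Given such a pair, reflect in the level $k$ the part of the bridge after its first visit to $k$. The result is a walk ending at $2k$. Conversely, every walk ends at some even integer $2k$, hence visits $k$, and the same reflection turns it into a bridge visiting $k$. These two maps are inverse to each other, so there are as many pairs as walks, namely $4^m$. Therefore $\E R=4^m/\binom{2m}{m}=\prod_{k=1}^m\frac{2k}{2k-1}$, and
\begin{equation}\label{eq:wallis}
(\E R)^2=(2m+1)\prod_{k=1}^m\frac{(2k)^2}{(2k-1)(2k+1)}\le(2m+1)\,\frac\pi2\le\pi(m+1),
\end{equation}
because the product increases to $\pi/2$ by Wallis' formula. Inserting \eqref{eq:wallis} in \eqref{eq:range} proves the lemma.
\end{proof}

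\begin{proof}[Proof of Theorem \ref{thm:main}]
Only the middle inequality in \eqref{eq:main} needs an argument. As $N_j\sim\mathrm{Bin}(n,\tilde P_j)$,
\begin{equation}\label{eq:binom}
\E\frac1{N_j+1}=\int_0^1\E[t^{N_j}]\,dt=\int_0^1(1-\tilde P_j+\tilde P_jt)^n\,dt\le\frac1{(n+1)\tilde P_j}.
\end{equation}
Given $\tilde Y_1,\dots,\tilde Y_n$, the $N_j$ scores $S(X_\ell,i)$ with $\tilde Y_\ell=j$ are i.i.d.\ with cdf $\tilde F(\cdot\,;i,j)$. Lemma \ref{lem:count}, Jensen's inequality and \eqref{eq:binom} therefore yield
\[
\E\big\|\tilde F_n(\cdot\,;i,j)-\tilde F(\cdot\,;i,j)\big\|\le\E\sqrt{\frac{\pi}{N_j+1}}\le\sqrt{\frac{\pi}{(n+1)\tilde P_j}}.
\]
Subtract \eqref{eq:g} from \eqref{eq:ghat} and apply the triangle inequality.
\end{proof}

\begin{remark}\label{rem:onesided}
The construction of CRCP in \cite{clarkson} asks only for an upper bound on the signed error $\E[\hat g_n(S_{(r)})-g(S_{(r)})]$. Since $R$ counts the sites on both sides of $0$, half the original margin suffices for this purpose:
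\[
\E\sup_q\big(\hat g_n(q)-g(q)\big)\le\tfrac12\,C(n,\varepsilon).
\]
The details are in the Appendix.
\end{remark}

\section{Discussion}\label{sec:discussion}

This note reduces the error bound for CRCP to a count of lattice paths. The closest work is \cite{clarkson}, together with its conference version \cite{clarksonconf}. From it we take the model, the estimator, and the plan of conditioning on the labels and bounding each conditional cdf uniformly. That proof continues by integrating the DKWM inequality $\P(\|G_m-G\|>t)\le2e^{-2mt^2}$ to obtain $\E\|G_m-G\|\le\sqrt{\pi/(2m)}$. It treats empty classes separately. It then shows that $\E[N^{-1/2};N\ge1]\le\sqrt{2/(np)}$ for $N\sim\mathrm{Bin}(n,p)$, by way of a moment of order $-3/2$, the Cauchy--Schwarz inequality, two size bias identities, and a quoted bound equivalent to \eqref{eq:binom}. Of these steps only \eqref{eq:binom} remains here.

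As an inequality, Lemma \ref{lem:count} is not new, since $\sqrt{\pi/(2m)}\le\sqrt{\pi/(m+1)}$ for $m\ge1$. What matters is that this weaker inequality has a direct proof and is all that the theorem requires. For large $m$ it gives up a factor $\sqrt2$, which is exactly the factor given up in the binomial step of \cite{clarkson}. The passage through \eqref{eq:binom} loses no such factor, so the constant $\sqrt\pi$ is retained.

The original argument can also be shortened by using a more recent proof of the DKWM inequality in place of Massart's. Reeve \cite{reeve} gives one based on a continuous time reverse martingale, Doob's maximal inequality and a saddle point lemma, and Le Boudec \cite{leboudec} reports a less technical one. On either route one must still establish a sharp exponential tail bound, integrate it, and average over the sample size. Working with expectations throughout removes the first two tasks. The probability that the bridge reaches a given level never has to be estimated, because the sum of these probabilities is known exactly.

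Each of our ingredients is classical. Comparison with a second sample is the symmetrisation device familiar from Vapnik and Chervonenkis \cite{vc}. The encoding of two samples as a bridge, and its analysis by the reflection principle, are due to Gnedenko and Korolyuk \cite{gk}. The value of $\E R$ is the sum over $k$ of their hitting probabilities $\binom{2m}{m+k}/\binom{2m}{m}$. Wei and Dudley \cite{weidudley} start from the same probabilities to prove two-sample tail inequalities, which takes considerably more work. The integral in \eqref{eq:binom} is a standard way to compute negative moments; see Chao and Strawderman \cite{chao}. Our contribution is to combine these tools, through \eqref{eq:range}, so that they give the full theorem.

Other corrections for label noise, with their own finite sample bounds, are developed by Sesia, Wang and Tong \cite{sesia} and, for uniform noise, by Penso, Goldberger and Fetaya \cite{penso}. The bound in \cite{penso} does not grow with $K$, whereas \eqref{eq:main} does, because the triangle inequality ignores cancellation between classes. It would be interesting to capture this cancellation by a count. Finally, Theorem \ref{thm:main}, like \cite[Theorem 4.1]{clarkson}, is a statement about estimation error. The step from it to coverage at a data-dependent rank is a separate matter, which we have not revisited.

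\appendix
\section*{Appendix}

\begin{proof}[Proof of Remark \ref{rem:onesided}]
In the setting of Lemma \ref{lem:count}, put $D_m^\pm=\sup_q\{\pm(G_m(q)-G(q))\}$. Let $m\ge1$ and let $W$ be the bridge. Then $R-1=\max W+\max(-W)$, and by symmetry the two maxima have the same mean. Moreover $R\le m+1$, because $W$ has only $m$ steps of each sign; this inequality is equivalent to $(R-1)/m\le R/(m+1)$. Comparison with the second sample and \eqref{eq:wallis} now give
\[
\E D_m^\pm\le\frac{\E\max(\pm W)}{m}=\frac{\E R-1}{2m}\le\frac{\E R}{2(m+1)}\le\frac12\sqrt{\frac{\pi}{m+1}}.
\]
As $D_0^\pm\le1$, for all $m\ge0$ we have $\E D_m^\pm\le\frac12\big(\one(m=0)+\sqrt{\pi/(m+1)}\big)$. Conditioning on the labels and using \eqref{eq:binom} as in the proof of Theorem \ref{thm:main}, we find for either sign that
\[
\E\sup_q\big\{\pm\big(\tilde F_n(q;i,j)-\tilde F(q;i,j)\big)\big\}\le\tfrac12\,b(n,j).
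\]
Choose the sign of $w_{ij}$, multiply by $|w_{ij}|$, and sum over $i$ and $j$.
\end{proof}

\end{document}
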